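# Stalling in Orthogonal Sparse PCA: A Sharp Bound on the Number of Sequential Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal sparse principal component analysis (SPCA) computes unit vectors in $\mathbb R^n$ one at a time, each with at most $p$ nonzero entries and orthogonal to its predecessors. Cheng and Hu recently gave a certifiably optimal algorithm for this model, and observed that its $n$ components explain the full trace of the covariance matrix. However, the components need not exist: the earlier ones can leave no sparse direction available. We ask how early this can happen, and show that the answer is $(3+o(1))\,n/p$ components when $p$ is large and $n$ is large relative to $p$. First, we use **triangulated hyperbolic surfaces** to construct open sets of covariance matrices on which every exact run ends within $3n/p+O_p(1)$ steps. Second, we prove a **matching lower bound**, valid in every dimension: an orthonormal system of fewer than $(3-o(1))\,n/p$ vectors of sparsity $p$ can always be extended. Finally, every exact run explains at least a fraction $2/(p+1)$ of the trace, and some explain only $3/p$.

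## 1 Introduction

Principal component analysis (PCA) builds an orthonormal basis by repeatedly choosing the direction of largest remaining variance. The process can always be continued, so any target for the explained variance can be met by taking enough components.

Sparse PCA makes the components easier to interpret by limiting the number of variables in each. Several components are commonly obtained by deflation [2], which need not keep them orthogonal. Cheng and Hu [1] instead impose sparsity and orthogonality exactly at every step, and solve each step to optimality with their algorithm GS-SPCA. They show that the individual variances depend on how ties are broken, while the variances of $n$ components always sum to the trace.

This raises a prior question: **how many components is the sequence guaranteed to have?** The orthogonal complement of a few sparse vectors has large dimension, but it need not contain a sparse vector. When it contains none, we say that the sequence *stalls*. Fewer than $n/p$ components leave some variable unused, so stalling cannot occur before then.

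To our knowledge, this question has not been studied. Known objections to sequential SPCA are of other kinds. Asteris et al. [3] show that greedy selection of disjoint supports can lose a factor close to two, and Kumar et al. [4] show that deflation need not preserve the sparsity of the leading eigenspace. Cory-Wright and Pauphilet [5] and Del Pia and Zhou [6] optimize all components jointly, a problem that is always feasible.

The closest mathematical work counts the nonzero entries of $k\times n$ matrices with orthogonal rows. Cheon and Shader [7] and Casazza et al. [8] obtain sharp bounds of the form $n+O(k)$, under hypotheses on connectivity or on the frame operator. They use the fact that two orthogonal rows cannot overlap in exactly one position, and our argument starts from a version of the same fact. In our setting, bounds of that form give only $k\ge(1+o(1))n/p$. An analogous question, with product vectors in place of sparse vectors, is the minimum size of an unextendible product basis [9, 10].

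This paper makes three **contributions**.

1. **Early stalling on an open set of inputs (Section 4).** For each $p\ge9$, we construct $3n/p$ orthonormal $p$-sparse vectors to which no further one can be added. The obstruction survives perturbation of the covariance matrix, so it is not caused by ties.

2. **An asymptotically matching lower bound (Section 5).** No sequential method stalls before $(3-o(1))n/p$ components. The error term depends only on $p$.

3. **A replacement for the trace identity (Section 6).** An exact run explains at least a fraction $2/(p+1)$ of the total variance, even if it stalls. For $p\ge9$ this is optimal up to a factor $\frac32(1+\frac1p)$.

## 2 Notation

Throughout, $Q\in\mathbb R^{n\times n}$ is symmetric positive semi-definite and $1\le p\le n$. A vector $x$ is *$p$-sparse* if $\|x\|_0\le p$, and $x[c]$ is its $c$-th entry.

Given vectors $x_1,\dots,x_k$, let $X\in\mathbb R^{k\times n}$ be the matrix having them as **rows**. For a column $c$, let $N(c)=\{u:X_{uc}\ne0\}$. We say that $c$ *contains* the rows in $N(c)$, and call $w(c)=|N(c)|$ its *weight*. For a set $S$ of columns, put
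$$
N(S)=\bigcup_{c\in S}N(c),\qquad w(S)=\sum_{c\in S}w(c),\qquad s(S)=|N(S)|-|S|.
$$
We call $s(S)$ the *slack* of $S$. For a graph $F$, we write $|F|$ for its number of edges.

## 3 Stalling in Sparse Principal Component Analysis

Following [1, Definition 3.1], the $i$-th SPCA subproblem is
$$
\max\ x^\top Qx\quad\text{subject to}\quad\|x\|_2=1,\quad\|x\|_0\le p,\quad x\perp x_1,\dots,x_{i-1}.\tag{1}
$$

**Definition 3.1 (Maximal systems and runs).** An orthonormal system of $p$-sparse vectors is *maximal* if no nonzero $p$-sparse vector is orthogonal to all its members. A *run* for $(Q,p)$ is a maximal system $x_1,\dots,x_k$ in which each $x_i$ solves (1). The run *stalls* if $k<n$. We write $\kappa(n,p)$ for the least length of a run, over all $Q$.

For $Q=I_n$, every maximal system is a run. Hence $\kappa(n,p)$ is also the least size of a maximal system.

**Example.** Let $p=3$ and
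$$
Q=\begin{bmatrix}7&0&-3&0\\0&3&1&-2\\-3&1&6&2\\0&-2&2&6\end{bmatrix}.
$$
The eigenvalues are $10,7,4,1$, with respective eigenvectors
$$
a_1=(2,0,-2,-1),\quad a_2=(1,-1,0,2),\quad a_3=(1,1,1,0),\quad a_4=(1,-3,2,-2).
$$
The first three are $3$-sparse, so every run begins with unit multiples of them. Their orthogonal complement is spanned by $a_4$, which is not $3$-sparse. There is no fourth component.

*Remark 3.2.* The trace identity [1, Proposition 3.2] is correct whenever $n$ components exist, but their existence is a real hypothesis. At the fourth step of the example, the Gram–Schmidt projector of GS-SPCA vanishes on every support. This case must be reported as infeasible, since any unit $3$-sparse output would violate orthogonality.

**Proposition 3.3.** *We have $\kappa(n,p)=n$ if and only if $p\le2$ or $p=n$.*

*Proof.* The case $p=n$ is clear. If $p\le2$, the supports of two orthogonal vectors are equal or disjoint. The coordinates therefore split into blocks of size at most $p$, with each vector supported in one block. If $k<n$, some block is not spanned, and it supplies another vector.

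Now let $3\le p<n$. Embed $\mathbb R^4$ isometrically in $\mathbb R^{p+1}$ by spreading the fourth coordinate evenly over the last $p-2$ coordinates. The images of $a_1,a_2,a_3$ each have a zero entry, so they are $p$-sparse. Normalize them, and add an orthonormal basis of the zero-sum vectors on those $p-2$ coordinates. Then add $e_{p+2},\dots,e_n$. The orthogonal complement of these $n-1$ vectors is spanned by the image of $a_4$, which has $p+1$ nonzero entries. ∎

Our main result determines how early a run can stall.

**Theorem 3.4 (Earliest stalling).** *There are an absolute constant $C$ and constants $C_p$ such that, for all $n\ge p\ge9$,*
$$
\left(3-C\Big(\frac{\log\log p}{\log p}\Big)^{1/3}\right)\frac np\ \le\ \kappa(n,p)\ \le\ \frac{3n}{p}+C_p .
$$

The upper bound follows from Theorem 4.5, and the lower bound from Theorem 5.1.

## 4 A Construction from Triangulated Surfaces

Fix $p\ge9$. We take a closed triangulated surface with $p$ triangles at every vertex. The triangles will be the variables, and each vertex will give one component. The constant $3$ is the number of corners of a triangle.

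### 4.1 Signed Stars

Let $\mathcal T_p$ be the regular tiling of the hyperbolic plane with $p$ triangles, called *tiles*, at each vertex. The *star* of a vertex $v$ is the set of tiles containing $v$. A set of tiles is *connected* if it is connected under sharing a vertex.

The next lemma is a standard use of residual finiteness, as in the construction of maps of large planar width [11].

**Lemma 4.1.** *There is a closed connected simplicial surface $\Sigma$, covered by $\mathcal T_p$ and having an even number of edges, in which every connected set of at most $p$ tiles lifts isomorphically to $\mathcal T_p$.*

*Proof.* The orientation-preserving symmetries of $\mathcal T_p$ form a finitely generated linear group $\Gamma$, which acts transitively on vertices with finite stabilizers. By Malcev's theorem [12], such a group is residually finite: any finite set of nonidentity elements is avoided by a normal subgroup $\Lambda$ of finite index. Apply this to the nonidentity elements that move a fixed vertex by graph distance at most $4p$. By normality and transitivity, each nonidentity element of $\Lambda$ moves every vertex by more than $4p$.

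Thus $\Lambda$ acts freely, and $\Sigma=\mathcal T_p/\Lambda$ is a closed orientable simplicial surface. A connected set of at most $p$ tiles can be lifted, one tile at a time, to a connected set of diameter at most $p$. The projection is injective on the vertices of this lift.

The Euler characteristic of $\Sigma$ is $1-p/6$ times its number of vertices, which is negative. Hence $\Sigma$ has a connected double cover. Passing to it preserves the displacement bound and makes the number of edges even. ∎

Let $\Sigma$ have $n_0$ tiles and $k_0=3n_0/p$ vertices. Identify the coordinates of $\mathbb R^{n_0}$ with the tiles.

**Lemma 4.2.** *There are orthonormal vectors $x_v$, one for each vertex of $\Sigma$, such that $x_v$ equals $\pm p^{-1/2}$ on the star of $v$ and vanishes elsewhere.*

*Proof.* Orient the edges of the dual graph arbitrarily. Since the number of edges is even, an even number of tiles have odd out-degree. Reversing the edges of a path between two such tiles makes both even and preserves all other parities. We may therefore assume that every tile has zero or two outgoing sides.

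If a tile has two outgoing sides, give their common corner the sign $-$. Give all other corners the sign $+$. Within a tile, the signs at the ends of a side have product $-1$ exactly when that side is outgoing. Use the signs of the corners at $v$ for the entries of $x_v$.

The stars of nonadjacent vertices are disjoint. The stars of adjacent vertices $u,v$ share two tiles, and $uv$ is outgoing in exactly one of them. In both cases $\langle x_u,x_v\rangle=0$. ∎

The next lemma depends only on supports and orthogonality. This will allow us to perturb the entries.

**Lemma 4.3 (Rigidity).** *Fix a vertex $\rho$ of $\Sigma$. Let $y_v$, for $v\ne\rho$, be pairwise orthogonal vectors such that the support of $y_v$ is exactly the star of $v$. Then the $p$-sparse vectors orthogonal to all the $y_v$ lie in a subspace of dimension at most one.*

*Proof.* See Appendix A.1. ∎

**Theorem 4.4.** *The $3n_0/p$ vectors $x_v$ form a maximal system in $\mathbb R^{n_0}$.*

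*Proof.* By Lemma 4.3, a $p$-sparse vector orthogonal to all $x_v$ with $v\ne\rho$ is a multiple of $x_\rho$. ∎

### 4.2 Stability under Perturbation

**Theorem 4.5.** *Let $n\ge p\ge9$. Every neighborhood of $I_n$ contains a nonempty open set of positive definite matrices $Q$ for which every run has length at most $3n/p+n_0$.*

*Proof.* See Appendix A.2. ∎

In particular, early stalling has positive probability under any distribution with a positive density on the positive definite cone.

## 5 Lower Bound Theorem for Maximal Systems

Fix an integer $M\ge2$. Put $K=100M^2$, let $h$ be the least integer with $2^h>16M^2K^2$, and put $\tau=4MKh$.

**Theorem 5.1.** *If $4^\tau\le p\le n$, every maximal system of $k$ orthonormal $p$-sparse vectors in $\mathbb R^n$ satisfies*
$$
3n\le\Big(1+\frac6M\Big)pk .
$$

Since $\tau=O(M^3\log M)$, for large $p$ we can take $M$ of order $(\log p/\log\log p)^{1/3}$. This gives the lower bound in Theorem 3.4, after enlarging $C$ to cover bounded $p$. The theorem does not involve $Q$, so it also applies to heuristics and to the $\varepsilon$-optimal components of [1].

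The proof shows that the average column weight of $X$ is essentially at least three. Columns of weight two are the main obstacle. Such a column makes a nonzero contribution to the inner product of two rows, and some other column must help cancel it. We charge the missing weight to that column. This works unless the cancelling columns have weight exponential in $p$, a case that needs a separate rank argument.

Put $L=\lfloor p/(10M^2)\rfloor$. The assumption $p\ge4^\tau$ implies
$$
p\ge2M^3+2M,\quad p\ge6\tau,\quad p+1\le2^L,\quad 8ML+6\le\frac pM,\quad L-h-M\ge\frac{p}{20M^2}.\tag{2}
$$

### 5.1 Two Lemmas

The first lemma uses the standard ball-growing argument [13].

**Lemma 5.2.** *Let $G$ be a graph on $m\le4^L$ vertices. Suppose that, for every $j\le p/M$, any $j$ edges have at least $j$ distinct endpoints. Then $|G|\le(1+1/M)m$.*

*Proof.* Let $B_i$ be the ball of radius $i$ about some vertex. Choose the least $i$ with $|B_{i+1}|\le(1+1/M)|B_i|$. Since $(1+1/M)^M\ge2$, we have $i\le2ML$.

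Suppose that $B_{i+1}$ spans two edges outside a breadth-first spanning tree. Add the tree paths from their endpoints to the root. The resulting graph has at most $4i+6\le p/M$ edges and has more edges than vertices, contrary to the hypothesis.

Hence $B_{i+1}$ spans at most $|B_{i+1}|\le(1+1/M)|B_i|$ edges. These include all edges meeting $B_i$. Delete $B_i$ and apply induction. ∎

The second lemma is the main step. It says that few pairs of rows can depend on exponentially heavy columns for their orthogonality.

**Lemma 5.3 (Remote cancellation).** *Let $X\in\mathbb R^{k\times n}$ have pairwise orthogonal $p$-sparse rows, with $p\ge4^\tau$. Let $F$ be a graph on the rows with the following properties.*

- **(F1)** *Every vertex has degree at most $p$.*
- **(F2)** *Any $m\le4^L$ vertices span at most $3m/2$ edges.*
- **(F3)** *If $uv\in F$, then no column of weight in $(M,2^L]$ contains both $u$ and $v$, and $\sum_{c:\,w(c)\le M}X_{uc}X_{vc}\ne0$.*

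*Then $|F|\le pk/M$.*

*Proof.* See Appendix B. ∎

### 5.2 Proof of Theorem 5.1

Maximality means that any $p$ columns of $X$ are linearly independent. Therefore
$$
s(S)\ge0\quad\text{whenever }|S|\le p,\qquad\text{and}\qquad n\le\sum_cw(c)\le pk.\tag{3}
$$

**Clustering the columns.** Call a column *light* if its weight is at most $2^L$. Start with each light column as its own cluster. A cluster is *small* if it has fewer than $M$ columns, and *large* otherwise. As long as two small clusters $S,T$ satisfy $|N(S)\cap N(T)|\ge2$, merge them.

At the end, every cluster has fewer than $2M$ columns and satisfies
$$
w(S)-3|S|\ge s(S)-2.\tag{4}
$$
Indeed, (4) is an equality for a single column. Under a merge, its left side is additive, while $s(S\cup T)\le s(S)+s(T)-2$.

**Small clusters of slack zero.** Two such clusters cannot share a row, since their union would violate (3). So there are at most $k$ of them.

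**Small clusters of slack one.** Call these *links*. The $|S|+1$ rows meeting a link $S$ restrict to nonzero vectors in $\mathbb R^{|S|}$, which cannot be pairwise orthogonal. Choose distinct rows $u,v$ with
$$
\sum_{c\in S}X_{uc}X_{vc}\ne0,
$$
and call $uv$ the edge of $S$. These edges form a graph $G$ on the rows. Different links have different edges, as otherwise they would have been merged. Each degree is at most $p$, because links are disjoint sets of columns.

Suppose the edges of links $S_1,\dots,S_j$, with $j\le p/M$, have endpoint set $U$. By (3),
$$
\sum_i|S_i|\le\Big|N\Big(\bigcup_iS_i\Big)\Big|\le|U|+\sum_i\big(|S_i|-1\big).
$$
Thus $|U|\ge j$, and Lemma 5.2 applies to every subgraph of $G$ on at most $4^L$ vertices.

**Charging links to large clusters.** Let $uv$ be the edge of a link $S$. If $u,v\in N(T)$ for some other cluster $T$, assign $S$ to one such $T$. This cluster must be large. Let $a(T)$ be the number of links assigned to $T$. We claim that
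$$
a(T)\le s(T)+\frac{2w(T)}M.\tag{5}
$$

Suppose first that $|N(T)|\le2M^2$. Adding an assigned link $S$ to $T$ adds $|S|$ columns and at most $|S|-1$ rows. Adding $s(T)+1\le2M^2$ of them would therefore give a set of negative slack with at most $2M+2M^3\le p$ columns. So $a(T)\le s(T)$ by (3).

Suppose instead that $|N(T)|>2M^2$. Then $|T|<|N(T)|/M$. Also $|N(T)|\le2M\cdot2^L\le4^L$, so Lemma 5.2 gives
$$
a(T)\le\Big(1+\frac1M\Big)|N(T)|=s(T)+|T|+\frac{|N(T)|}M\le s(T)+\frac{2w(T)}M.
$$
This proves (5).

**Unassigned links.** Let $F\subseteq G$ consist of the edges of the remaining links. It satisfies (F1) and (F2) by the above. If $uv$ is the edge of an unassigned link $S$, then every light column containing both $u$ and $v$ belongs to $S$. Such a column has weight at most $|N(S)|=|S|+1\le M$. This gives (F3), so $|F|\le pk/M$ by Lemma 5.3.

**Counting.** Columns that are not light have weight at least three. Small clusters of slack at least two have a nonnegative right side in (4). There are at most $n/M\le pk/M$ large clusters. Summing (4) and using (5), we obtain
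$$
\begin{aligned}
pk-3n&\ge-2k-|F|+\sum_{T\text{ large}}\big(s(T)-2-a(T)\big)\\
&\ge-2k-\frac{pk}M-\frac{2pk}M-\frac{2pk}M\ \ge\ -\frac{6pk}M.
\end{aligned}
$$
This completes the proof. ∎

## 6 Total Variance of a Stalled Run

A stalled run need not explain the whole trace. The following guarantee holds for every $p$ and $n$.

**Theorem 6.1.** *Every run $x_1,\dots,x_k$ for $(Q,p)$ satisfies*
$$
\sum_{i=1}^kx_i^\top Qx_i\ \ge\ \frac{2}{p+1}\operatorname{tr}(Q).
$$
*For each $p\ge9$, there are a positive definite $Q$ and a run whose total variance is exactly $\frac3p\operatorname{tr}(Q)$.*

*Proof.* The second statement is Theorem 4.4 with $Q=I_{n_0}$.

For the first, put $g_i=x_i^\top Qx_i$ and $g_{k+1}=0$, so that $g_1\ge\dots\ge g_{k+1}$. For $i\le k+1$, every $p$-sparse unit vector orthogonal to $x_1,\dots,x_{i-1}$ has variance at most $g_i$. For $i=k+1$ this is vacuous.

By maximality, each coordinate $c$ lies in some support. Let $a(c)$ be the first index $i$ with $x_i[c]\ne0$. Let $b(c)$ be the second such index, or $k+1$ if there is none.

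Fix $i$ for which $P_i=\{c:a(c)=i\}$ is nonempty. List its elements as $c_1,\dots,c_m$ with $b(c_1)\ge\dots\ge b(c_m)$, and note that $m\le p$. Let $z_1$ be the normalized restriction of $x_i$ to $P_i$. For $t=2,\dots,m$, choose a unit vector $z_t$ supported on $\{c_1,\dots,c_t\}$ and orthogonal to $z_1,\dots,z_{t-1}$. These vectors form an orthonormal basis of $\mathbb R^{P_i}$.

All of them are orthogonal to $x_1,\dots,x_{i-1}$, which vanish on $P_i$. For $t\ge2$, the vector $z_t$ is also orthogonal to $x_i$. It is orthogonal to each $x_j$ with $i<j<b(c_t)$ as well, since $x_j$ vanishes on $c_1,\dots,c_t$. Hence
$$
z_1^\top Qz_1\le g_i\le\frac{g_i}2+\frac{g_{a(c_1)}+g_{b(c_1)}}2,\qquad
z_t^\top Qz_t\le g_{b(c_t)}\le\frac{g_{a(c_t)}+g_{b(c_t)}}2\quad(t\ge2).
$$
The sets $P_i$ partition the coordinates. Each index $i\le k$ equals $a(c)$ or $b(c)$ for at most $p$ coordinates $c$. Summing gives
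$$
\operatorname{tr}(Q)\le\frac12\sum_ig_i+\frac12\sum_c\big(g_{a(c)}+g_{b(c)}\big)\le\frac{p+1}2\sum_ig_i.\qquad∎
$$

Taking $Q=I_n$ gives $\kappa(n,p)\ge2n/(p+1)$, which is the better of our two lower bounds for moderate $p$.

*Remark 6.2 (Path dependency of the total).* Cheng and Hu [1, Section 8] show that different runs can distribute the variance differently. Once stalling is taken into account, the total also depends on the path. For $Q=I_{n_0}$, the coordinate basis and the signed stars are both runs, and their totals differ by a factor $p/3$. By Theorem 6.1, two runs for the same nonzero $Q$ never differ by more than a factor $(p+1)/2$.

## 7 Discussion and Future Work

**Consequences for sequential solvers.** A rule such as "add components until 90% of the variance is explained" can be impossible to satisfy, even when every step is solved exactly. On the open sets of Theorem 4.5, taken close to $I_n$ with $n$ large, every run explains at most about $3/p$ of the variance. The coordinate basis is jointly feasible and explains all of it. A solver that must reach a given target therefore needs to revise earlier components, restrict them in advance, or increase the sparsity budget.

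**The constant for the variance.** We have determined the asymptotic constant for the number of components, but not for the explained variance. The worst-case fraction lies between $2/(p+1)$ and $3/p$.

**Moderate dimensions and typical data.** Our surfaces have at least exponentially many tiles in $p$. We do not know whether a run can stall after $O(n/p)$ steps when $n$ is polynomial in $p$. Our results are also worst-case statements, and the typical length of a run for a sample covariance matrix remains open.

## Appendix A. Formal Proofs for the Construction

### A.1 Proof of Lemma 4.3

A vertex is *exposed* in a set of tiles if it lies in exactly one of them. A *broken star* at $v$ is obtained from the star of $v$ by reflecting one tile across its side opposite $v$. The new corner is exposed, and is neither $v$ nor a neighbor of $v$.

**Claim.** *Let $S$ be a nonempty connected set of at most $p$ tiles of $\mathcal T_p$, with at most one exposed vertex. Then $S$ is a star or a broken star. In particular, $|S|=p$.*

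Let $H$ be the plane graph formed by the sides of the tiles in $S$.

**The 2-connected case.** Suppose that $H$ is 2-connected. Its outer boundary is a cycle, of length $b$ say, enclosing a disc $D$ that contains $S$. The disc is a union of tiles of $\mathcal T_p$. Let it have $i$ interior vertices, and let $t_v$ be the number of its tiles at a boundary vertex $v$.

By Euler's formula, $D$ has $b+2i-2$ tiles. Counting their corners gives
$$
\sum_{v\in\partial D}(3-t_v)=6+(p-6)i.\tag{6}
$$

The tile of $D$ on any boundary edge belongs to $S$. Call a boundary vertex with $t_v=1$ an *ear*. Ears are exposed in $S$, so their number $a$ is at most one. Two boundary edges lie on the same tile only if they meet at an ear. Hence $|S|\ge b-a$.

The left side of (6) is at most $b+a$. Therefore
$$
p\ge|S|\ge b-a\ge4+(p-6)i,
$$
and $p\ge9$ forces $i\le1$. A triangulated polygon without interior vertices has at least two ears, so $i=1$. Thus $D$ has $b$ tiles and contains a star, and $p\le b\le p+a$.

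If $b=p$, then $D$ is a star. Each of its tiles has a boundary edge, so $S=D$. If $b=p+1$, then $D$ is a star with one more tile attached along a side. Its $p$ tiles with a boundary edge form a broken star, and $S$ consists of exactly these.

**The general case.** The three sides of a tile lie in one block of $H$, and every block is 2-connected. Suppose there are several blocks. Each contains fewer than $p$ tiles of $S$, so by the first case its tiles have at least two exposed vertices. At least two blocks contain only one cut vertex. Each of these supplies a vertex that lies in no other block and is exposed in $S$. This contradiction proves the claim.

**Application to sparse vectors.** Let $z\ne0$ be $p$-sparse and orthogonal to every $y_v$ with $v\ne\rho$. Let $S$ be a connected component of its support. A vertex $v\ne\rho$ cannot be exposed in $S$, since $\langle z,y_v\rangle$ would then have exactly one nonzero term. By Lemma 4.1 and the claim, $S$ is a star or a broken star at some vertex $v$. It has $p$ tiles, so it is the whole support of $z$.

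Suppose that a neighbor $u\ne\rho$ of $v$ meets $S$ in exactly the two tiles containing $uv$. Then $z\perp y_u$ determines the ratio of the entries of $z$ on these tiles. If $v\ne\rho$, the entries of $y_v$ have the same ratio, because $y_v\perp y_u$.

If $S$ is a broken star, its exposed vertex must be $\rho$. So $v$ and its neighbors differ from $\rho$. The $p-2$ neighbors off the reflecting side force $z$ to be a nonzero multiple of $y_v$ on the $p-1$ tiles of $S$ at $v$. Then $\langle z,y_v\rangle\ne0$, a contradiction.

Hence $S$ is a star. At least $p-1$ neighbors of $v$ differ from $\rho$, and their ratios determine $z$ up to a scalar. If $v\ne\rho$, then $z$ is a multiple of $y_v$, again a contradiction. So $v=\rho$, and $z$ is unique up to a scalar. ∎

### A.2 Proof of Theorem 4.5

**The base matrix.** Write $n=dn_0+r$ with $0\le r<n_0$. Place $d$ copies of the system of Lemma 4.2 on disjoint sets of coordinates. In each copy choose a root $\rho$, and order the other vertices by nonincreasing distance from it. Each of these vertices has a neighbor closer to the root, so at most $p-1$ of its neighbors precede it.

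List the non-root vectors, copy by copy in this order, as $x_1,\dots,x_m$, where $m=d(k_0-1)$. For any $\eta>0$, put
$$
Q_0=I_n+\eta\sum_{i=1}^m2^{-i}x_ix_i^\top .
$$
We show that, for all $Q$ near $Q_0$, every run begins with $m$ vectors having the same supports as $x_1,\dots,x_m$.

**Persistence of the supports.** Take any sequence $Q_t\to Q_0$ and any runs $y_1^t,y_2^t,\dots$ for $(Q_t,p)$. A $p$-sparse vector close enough to $x_i$ has the same support, because $x_i$ has exactly $p$ nonzero entries. It therefore suffices to show, for each $i\le m$, that $y_i^t$ exists for large $t$ and converges to $x_i$ after a choice of signs. We use induction on $i$.

Let $x_i$ belong to the vertex $v$. For large $t$, the earlier vectors $y_j^t$ that meet the star of $v$ are those belonging to earlier neighbors of $v$. Their restrictions to the star converge to the restrictions of the corresponding $x_j$.

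These limits are supported on distinct consecutive pairs in a cycle of $p$ tiles. At least one pair is absent, so the pairs form a union of paths, and the limits are linearly independent. Consequently, within the coordinates of the star, the orthogonal projection of $x_i$ onto the complement of the restricted $y_j^t$ converges to $x_i$.

After normalization, this projection is feasible for the $i$-th subproblem. So $y_i^t$ exists, and
$$
\liminf_{t\to\infty}\ (y_i^t)^\top Q_t\,y_i^t\ge1+\eta2^{-i}.
$$
Any limit point of $y_i^t$ is thus a unit vector orthogonal to $x_1,\dots,x_{i-1}$ whose variance under $Q_0$ is at least $1+\eta2^{-i}$. The only such vectors are $\pm x_i$. This completes the induction.

**The remaining components.** Let $Q$ be close to $Q_0$. The restriction of any later component to one copy is $p$-sparse and orthogonal to the $k_0-1$ components already chosen in that copy. By Lemma 4.3, all later components lie in one subspace of dimension at most $d+r$. The length of the run is therefore at most
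$$
m+d+r=dk_0+r\le\frac{3n}p+n_0.
$$
Since $\eta$ can be arbitrarily small, the theorem follows. ∎

## Appendix B. Formal Proof of Lemma 5.3

Suppose that $|F|>pk/M$. We choose a threshold above which there are few columns, so that their contribution to $XX^\top$ has small rank. We then find a nonsingular submatrix of that contribution which is too large.

**Choosing a scale.** For an integer $j$, define
$$
\alpha_j=2^{-j}\sum_{w(c)\le2^j}w(c)^2,\qquad
\beta_j=\frac1h\sum_{2^j<w(c)\le2^{j+h}}w(c),\qquad
\gamma_j=2^{j+h}\,\#\{c:w(c)>2^{j+h}\}.
$$
Summed over all $j$, a column $c$ contributes at most $2w(c)$, $w(c)$ and $2w(c)$ to these quantities, respectively. Hence $\sum_j(\alpha_j+\beta_j+\gamma_j)\le5pk$.

By (2), at least $p/(20M^2)$ integers satisfy $M\le j\le L-h$. Fix one of them for which
$$
\alpha_j+\beta_j+\gamma_j\le100M^2k=Kk.\tag{7}
$$
Call a column *low* if $w(c)\le2^j$, *high* if $w(c)>2^{j+h}$, and *middle* otherwise. Define the $k\times k$ matrix $A$ by
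$$
A_{uv}=\sum_{c\text{ high}}X_{uc}X_{vc}.
$$
Its rank is at most the number of high columns. By (7) and the choice of $h$,
$$
\operatorname{rank}A\le\frac{Kk}{2^{j+h}}<\frac{k}{16M^2K\,2^j}.\tag{8}
$$

For $u\ne v$, orthogonality gives $A_{uv}=-\sum_{c\text{ not high}}X_{uc}X_{vc}$. Together with (F3), this has two consequences.

- **(a)** If $u\ne v$ and $A_{uv}\ne0$, then some low or middle column contains both $u$ and $v$.
- **(b)** If $uv\in F$, then $A_{uv}\ne0$ and no middle column contains both $u$ and $v$.

**Removing irregular edges.** The middle columns have total weight at most $Khk$. So at most $Khk/\tau=k/(4M)$ rows lie in more than $\tau$ middle columns. Delete all edges of $F$ at these rows. By (F1), this removes at most $pk/(4M)$ edges.

For a middle column $c$, let $U_c$ be the set of rows with at least two $F$-neighbors in $N(c)$. By (b), it is disjoint from $N(c)$. Let $e_c$ be the number of edges between $U_c$ and $N(c)$, so that $|U_c|\le e_c/2$. The two sets together have at most $(p+1)2^L\le4^L$ rows. Thus (F2) gives
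$$
e_c\le\frac32\Big(w(c)+\frac{e_c}2\Big),\qquad\text{that is,}\qquad e_c\le6w(c).
$$
Delete these edges for every middle column. By (2), this removes at most $6Khk=6\tau k/(4M)\le pk/(4M)$ edges.

The remaining graph $F'$ has more than $pk/(2M)$ edges. From now on, consider only its non-isolated vertices. Give each such vertex $u$ a set $D_u$ of exactly $\tau$ *labels*, consisting of the middle columns that contain $u$ and enough new labels private to $u$. By (b) and the second deletion, we have:

- **(c)** For each $u$, the set $D_u$ and the sets $D_v$ of its $F'$-neighbors are pairwise disjoint.

**A random coloring.** We now eliminate the middle columns by the random coloring familiar from the proof of Hansel's covering lemma [14]. Color each label red or blue, independently and uniformly. Call a vertex red if all its labels are red, and blue if all are blue. Each of these events has probability $\theta=2^{-\tau}$. Note that $p\theta^2\ge1$ and $p\theta\ge2^\tau\ge\tau+1$.

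Let $\mathcal E$ be the set of ordered pairs $(u,v)$ such that $uv\in F'$, $u$ is red and $v$ is blue. By (c),
$$
\mathbb E|\mathcal E|=2\theta^2|F'|\ge\frac{\theta^2pk}M.\tag{9}
$$

**Counting conflicts.** A *conflict* is an ordered pair of distinct elements $(u,v),(u',v')$ of $\mathcal E$ with $A_{uv'}\ne0$. In a conflict, $u$ is red and $v'$ is blue. So they are distinct and have no common label. By (a), they share a low column. By (7), the number of ordered pairs of rows sharing a low column is at most
$$
\sum_{c\text{ low}}w(c)^2\le K2^jk.
$$

Fix such a pair $(u,v')$ with disjoint label sets. Condition on the event, of probability $\theta^2$, that $u$ is red and $v'$ is blue. Let $B$ be the number of blue $F'$-neighbors of $u$, and $R$ the number of red $F'$-neighbors of $v'$. At most $BR$ conflicts arise from $(u,v')$.

By (c), at most $\tau$ neighbors of $u$ have a label in $D_{v'}$. The label sets of the other neighbors are disjoint from one another and from $D_u\cup D_{v'}$. There are at most $p$ of these neighbors, and under the conditioning they are blue independently with probability $\theta$. The conditional second moment of $B$ therefore satisfies
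$$
(\mathbb EB^2)^{1/2}\le\tau+\big(p^2\theta^2+p\theta\big)^{1/2}\le\tau+p\theta+1\le2p\theta.
$$
The same holds for $R$. By the Cauchy–Schwarz inequality, the conditional expectation of $BR$ is at most $4p^2\theta^2$. Summing over $(u,v')$ gives
$$
\mathbb E[\text{number of conflicts}]\le4K2^jk\,p^2\theta^4.\tag{10}
$$

**Extracting a diagonal submatrix.** Retain each element of $\mathcal E$ independently with probability
$$
q=\frac1{8MK2^j\,p\theta^2}\le1.
$$
Then delete one element from every conflict whose two elements were both retained. By (9) and (10), the expected number of elements left is at least
$$
\frac{q\theta^2pk}M-4q^2K2^jk\,p^2\theta^4=\frac{k}{16M^2K\,2^j}.
$$

Some outcome therefore leaves pairs $(u_1,v_1),\dots,(u_m,v_m)$ with no conflict and with $m\ge k/(16M^2K2^j)$. The matrix $(A_{u_iv_{i'}})_{i,i'\le m}$ is diagonal, and its diagonal entries are nonzero by (b). Hence $\operatorname{rank}A\ge m$, which contradicts (8). ∎
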